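# BALPA as a Composition of Two Strictly Nonexpansive Maps: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Cao, Shi and Yang proved that their balanced primal–dual algorithm (BALPA) converges to a saddle point whenever $0<\alpha<2/L$ and the dual preconditioner satisfies $Q\succ\alpha DD^{\mathsf T}$. We give a short, self-contained proof of this theorem at full strength. One iteration is a plain gradient step followed by a map in which the smooth function does not appear. In one common norm, each of these maps either brings two points strictly closer or preserves their difference. The first map needs only the condition on $\alpha$, and the second needs only the condition on $Q$. Convergence then follows by compactness. The proof uses no variational inequality, Young inequality, telescoping sum, change of variables, or convergence theorem for another splitting method. We also recover the deterministic rates of Guo et al. with the same constants.

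**Key words:** Composite optimization, primal–dual algorithm, strictly nonexpansive map, convergence analysis.

## 1 Introduction

This paper concerns the equality-constrained composite problem

$$\min_{u\in\mathbb R^n}\ f(u)+r(Bu)\quad\text{subject to}\quad Cu=c, \tag{1}$$

where $f$ is convex with an $L$-Lipschitz gradient, $r$ is proper, closed and convex, and $B,C$ are matrices. Distributed optimization over a network is the case in which $Cu=c$ expresses consensus among the agents.

Building on the balancing idea of He and Yuan [2], Guo, Cao, Shi and Yang [1] introduced BALPA for (1), together with a distributed variant, BALPA-Dist. Their main theorem [1, Theorem 1] shows that both converge for every primal stepsize $\alpha\in(0,2/L)$, a range that does not depend on $B$ or $C$. Our aim is a simpler proof of that theorem.

### 1.1 Related Work

The proof in [1] starts from a variational inequality with an arbitrary test point. The gradient and the subgradient in it are evaluated at different points, and a three-point inequality compensates for the mismatch. The resulting estimate is summed to show that a residual vanishes. A limit is then taken in the optimality conditions of the updates.

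A second route uses the asymmetric forward–backward–adjoint algorithm (AFBA) [3], or the primal–dual Davis–Yin algorithm (PDDY) [4]. In the notation of Section 2, BALPA is an instance of these with dual variable $Q^{1/2}\Lambda$ and constraint matrix $Q^{-1/2}D$. Salim et al. [4] identify PDDY with Davis–Yin splitting [5] by changing the variables and the metric. This leaves the Davis–Yin theorem to be proved, for which Aragón-Artacho and Torregrosa-Belén [6] give a direct argument. AFBA can also be analyzed as a projection method [7]. Li and Yan [8] and Dai and Yan [9] reach larger dual stepsizes through more elaborate Lyapunov estimates.

The estimates closest to ours come from the linear-rate analyses of ProxSkip [10] and of RandProx [11], a randomized PDDY. We take from them the idea of measuring progress from the point $X-\alpha\nabla F(X)$, and the Lyapunov function of [11] has the same block-diagonal form as the norm of [1]. Without strong convexity, [11, Theorem 11] gives convergence of a Bregman divergence. Convergence of the deterministic iterates is quoted there from [12].

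The fixed-point ideas we use are classical. Strict nonexpansiveness [14] is a weak form of the strong nonexpansiveness of Bruck and Reich [13]. Our compactness argument is the usual one for paracontractions [15], and we give it in full.

### 1.2 Our Contributions

We prove the theorem by factorization. The BALPA step is $\mathcal S\circ\mathcal G$, where $\mathcal G$ is a gradient step and $\mathcal S$ is the BALPA step with the smooth term removed. We show that *each factor separately* is strictly nonexpansive in the same norm. For $\mathcal G$ this is a textbook line, and for $\mathcal S$ it takes one expansion and one inequality.

The gradient and the proximal map never occur in the same estimate, so there is no mismatch to compensate. Only the equality cases matter, so there is no residual to bound or sum. The factorization also explains why the conditions on $\alpha$ and $Q$ separate: each belongs to one factor.

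Table 1 lists the steps that are removed. The earlier arguments also serve wider purposes, such as stochastic gradients in [1] and relaxation in Hilbert spaces in [6]. We compare them only as proofs of [1, Theorem 1].

**Table 1.** Steps used in proofs of the convergence theorem.

| Proof | Reduction to another method | Three-point or Young estimate | Telescoping sum | Limit in optimality conditions |
|---|---|---|---|---|
| Guo et al. [1] | No | Yes | Yes | Yes |
| PDDY [4] with [6] | Yes | Yes | Yes | Yes |
| **This paper** | No | No | No | No |

As a supplement, we derive the rates of [1, Theorem 2]. The last-iterate $o(1/k)$ rate stated there is inferred from summability alone, which does not suffice in general. Nonexpansiveness supplies the missing monotonicity. We do not treat the stochastic variants.

### 1.3 Notations and Organization

All spaces are finite-dimensional and Euclidean. For a symmetric matrix $A$, we write $\|z\|_A^2=\langle z,Az\rangle$, and $A\succ0$ ($A\succeq0$) denotes positive definiteness (semidefiniteness). The proximal map is $\mathrm{prox}_R^\alpha(Z)=\arg\min_X\{R(X)+\frac1{2\alpha}\|X-Z\|^2\}$.

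Section 2 recalls the algorithm and factors it. Section 3 states the results, and Section 4 concludes. Appendices A and B prove the main theorem. Appendix C is needed only for the rates.

## 2 Algorithm Development

Put $X=(u,v)$, $F(X)=f(u)$, $R(X)=r(v)$, $DX=(Cu,\,Bu-v)$ and $d=(c,0)$. Problem (1) becomes the minimization of $\Phi=F+R$ subject to $DX=d$, with Lagrangian

$$\mathcal L(X,\Lambda)=\Phi(X)+\langle\Lambda,DX-d\rangle .$$

The set $\mathcal W^*$ of saddle points of $\mathcal L$ consists of the pairs $W=(X,\Lambda)$ that satisfy

$$0\in\nabla F(X)+\partial R(X)+D^{\mathsf T}\Lambda,\qquad DX=d. \tag{2}$$

The block structure of $F$, $R$ and $D$ plays no further role.

**Assumption 1.** $F$ is convex with an $L$-Lipschitz gradient for some $L>0$, $R$ is proper, closed and convex, and $\mathcal W^*\neq\emptyset$.

In [1], the existence of a saddle point enters through an appeal to strong duality. Stating it explicitly loses nothing, since the conclusion of the theorem implies it.

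The main proof uses two standard inequalities. For all $X,X',Z,Z'$, with $P=\mathrm{prox}^\alpha_R(Z)$ and $P'=\mathrm{prox}^\alpha_R(Z')$,

$$\tfrac1L\|\nabla F(X)-\nabla F(X')\|^2\le\langle X-X',\nabla F(X)-\nabla F(X')\rangle, \tag{3}$$

$$\|P-P'\|^2\le\langle P-P',Z-Z'\rangle. \tag{4}$$

These are the cocoercivity of the gradient and the firm nonexpansiveness of the proximal map [16]. To see (3), note that $X'$ minimizes $h=F-\langle\nabla F(X'),\cdot\rangle$, so

$$h(X')\le h\big(X-\tfrac1L\nabla h(X)\big)\le h(X)-\tfrac1{2L}\|\nabla h(X)\|^2,$$

and add the same inequality with $X$ and $X'$ exchanged. Inequality (4) is the monotonicity of $\partial R$, because $Z-P\in\alpha\,\partial R(P)$ and $Z'-P'\in\alpha\,\partial R(P')$.

### 2.1 Balanced Primal–Dual Algorithm

Fix $\alpha>0$ and a symmetric matrix $Q\succ0$. With exact gradients and a constant stepsize, the unified framework [1, (9)–(11)] is

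$$\begin{aligned}
\bar X^k&=\mathrm{prox}^\alpha_R\big(X^k-\alpha\nabla F(X^k)-\alpha D^{\mathsf T}\Lambda^k\big),\\
\Lambda^{k+1}&=\Lambda^k+Q^{-1}(D\bar X^k-d),\\
X^{k+1}&=\bar X^k-\alpha D^{\mathsf T}(\Lambda^{k+1}-\Lambda^k).
\end{aligned}\tag{5}$$

Here the quadratic dual subproblem has been solved explicitly. Write $W^k=(X^k,\Lambda^k)$ and

$$J=Q-\alpha DD^{\mathsf T}.$$

BALPA is the choice $Q=\frac1\gamma I+\alpha DD^{\mathsf T}$ with $\gamma>0$, for which $J=\frac1\gamma I$. BALPA-Dist uses a block-diagonal $Q$ with $J\succ0$. As in [1], we allow every $Q$ with $J\succ0$.

### 2.2 Factorization of the Iteration

Define

$$\mathcal G(X,\Lambda)=\big(X-\alpha\nabla F(X),\ \Lambda\big),\qquad 
\mathcal S(Y,\Lambda)=\big(\bar X-\alpha D^{\mathsf T}E,\ \Lambda+E\big),$$

where, in the second map,

$$\bar X=\mathrm{prox}_R^\alpha(Y-\alpha D^{\mathsf T}\Lambda),\qquad QE=D\bar X-d. \tag{6}$$

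Then (5) reads $W^{k+1}=\mathcal TW^k$ with $\mathcal T=\mathcal S\circ\mathcal G$.

## 3 Convergence Analysis

We use the norm of [1],

$$\|(X,\Lambda)\|_H^2=\tfrac1\alpha\|X\|^2+\|\Lambda\|_Q^2 .$$

A saddle point need not be fixed by either factor of $\mathcal T$, so we compare arbitrary pairs of points. A map $\mathcal A$ is called *strictly nonexpansive* if, for all $W,W'$,

$$\|\mathcal AW-\mathcal AW'\|_H\le\|W-W'\|_H,\quad\text{with equality only if}\quad \mathcal AW-\mathcal AW'=W-W'.$$

**Lemma 1.** *Let Assumption 1 hold.*

*(i) If $0<\alpha<2/L$, then $\mathcal G$ is strictly nonexpansive.*

*(ii) If $J\succ0$, then $\mathcal S$ is strictly nonexpansive.*

*Proof:* See Appendix A. ∎

### 3.1 Convergence of BALPA and BALPA-Dist

The next statement is the main theorem of [1].

**Theorem 1.** *Let Assumption 1 hold, let $0<\alpha<2/L$ and $J\succ0$, and let $\{W^k\}$ be generated by (5) from any initial point. For every $W^*\in\mathcal W^*$, the distance $\|W^k-W^*\|_H$ is nonincreasing, and so $\{\|W^k-W^*\|\}$ is bounded. Moreover, $W^k$ converges to some $W^\infty\in\mathcal W^*$.*

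*Proof:* See Appendix B. ∎

### 3.2 Convergence Rates

Following [1], put $V^{k+1}=(\bar X^k,\Lambda^{k+1})$ and

$$\|(X,\Lambda)\|_M^2=\big(\tfrac1\alpha-\tfrac L2\big)\|X\|^2+\|\Lambda\|_J^2,\qquad
\bar X_K=\frac1K\sum_{k=0}^{K-1}\bar X^k,\qquad \Lambda_K=\frac1K\sum_{k=0}^{K-1}\Lambda^{k+1}.$$

**Theorem 2.** *In the setting of Theorem 1, let $W^*=(X^*,\Lambda^*)\in\mathcal W^*$. Then*

$$\min_{0\le k\le K}\|V^{k+1}-W^k\|_M^2\le\frac{\|W^0-W^*\|_H^2}{K+1},\qquad \lim_{k\to\infty}k\,\|V^{k+1}-W^k\|_M^2=0. \tag{7}$$

*If $\alpha\le1/L$, then for every $W=(X,\Lambda)$ and $K\ge1$,*

$$\mathcal L(\bar X_K,\Lambda)-\mathcal L(X,\Lambda_K)\le\frac{\|W^0-W\|_H^2}{2K}. \tag{8}$$

*If in addition $\Lambda^0=0$, as in [1], and $\rho=\max\{1+\|\Lambda^*\|,\,2\|\Lambda^*\|\}$, then*

$$\max\big\{|\Phi(\bar X_K)-\Phi(X^*)|,\ \|D\bar X_K-d\|\big\}\le\frac{\frac1\alpha\|X^0-X^*\|^2+\rho^2\|Q\|}{2K}. \tag{9}$$

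*Proof:* See Appendix C. ∎

The rates (7) come from the two estimates that prove Lemma 1. The bounds (8) and (9) use the usual gap argument, as in [1], and are included for completeness. Ergodic bounds on the whole range $\alpha<2/L$, with other constants, are given in [9].

## 4 Conclusion

A BALPA iteration is the composition of two maps that are strictly nonexpansive in one norm. The gradient step accounts for the condition $\alpha<2/L$, and the remaining map accounts for $Q\succ\alpha DD^{\mathsf T}$. Together with compactness, these two facts prove the convergence theorem for BALPA and BALPA-Dist.

## Appendix A: Proof of Lemma 1

Apply the map in question to two inputs. Let $x,y,\bar x,\lambda,e,g$ denote the differences between the two values of $X,Y,\bar X,\Lambda,E,\nabla F(X)$, respectively.

(i) The map $\mathcal G$ turns the difference $(x,\lambda)$ into $(x-\alpha g,\lambda)$. By (3),

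$$\|(x-\alpha g,\lambda)\|_H^2\le\|(x,\lambda)\|_H^2-\big(\tfrac2L-\alpha\big)\|g\|^2. \tag{10}$$

So the distance does not increase. If it is preserved, then $g=0$ and the difference is unchanged.

(ii) The map $\mathcal S$ turns the difference $(y,\lambda)$ into $(\bar x-\alpha D^{\mathsf T}e,\ \lambda+e)$. By (6) and (4),

$$Qe=D\bar x,\qquad \alpha\langle\bar x,D^{\mathsf T}\lambda\rangle\le\langle\bar x,y-\bar x\rangle .$$

The first relation gives $\langle\bar x,D^{\mathsf T}e\rangle=\|e\|_Q^2$ and $\langle\lambda,Qe\rangle=\langle\bar x,D^{\mathsf T}\lambda\rangle$. Expanding the squares and then using the second relation, we get

$$\begin{aligned}
\|(\bar x-\alpha D^{\mathsf T}e,\ \lambda+e)\|_H^2
&=\tfrac1\alpha\|\bar x\|^2+2\langle\bar x,D^{\mathsf T}\lambda\rangle+\|\lambda\|_Q^2-\|e\|_J^2\\
&\le\tfrac1\alpha\big(2\langle\bar x,y\rangle-\|\bar x\|^2\big)+\|\lambda\|_Q^2-\|e\|_J^2\\
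&=\|(y,\lambda)\|_H^2-\tfrac1\alpha\|y-\bar x\|^2-\|e\|_J^2 .
\end{aligned}\tag{11}$$

So the distance does not increase. If it is preserved, then $\bar x=y$ and $e=0$, and the difference is unchanged. ∎

## Appendix B: Proof of Theorem 1

By Lemma 1, $\mathcal T=\mathcal S\circ\mathcal G$ is nonexpansive, hence continuous. If $\mathcal T$ preserves the distance between two points, then both factors preserve the distance, and therefore the difference. Thus $\mathcal T$ is strictly nonexpansive.

A step of (5) leaves $\Lambda$ unchanged exactly when $D\bar X=d$, and its primal output is then $\bar X$. Hence $\mathcal TW=W$ means $\bar X=X$ and $DX=d$, which is (2). So the fixed points of $\mathcal T$ are the saddle points.

Let $W^*\in\mathcal W^*$. The sequence $\|W^k-W^*\|_H$ is nonincreasing, with some limit $\ell$. In particular $\{W^k\}$ is bounded, and a subsequence $W^{k_j}$ converges to a point $W^\infty$. Since $W^{k_j+1}\to\mathcal TW^\infty$,

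$$\|\mathcal TW^\infty-W^*\|_H=\ell=\|W^\infty-W^*\|_H .$$

As $\mathcal TW^*=W^*$, strict nonexpansiveness gives $\mathcal TW^\infty-W^*=W^\infty-W^*$, so $W^\infty\in\mathcal W^*$. Therefore $\|W^k-W^\infty\|_H$ is nonincreasing too. It tends to zero along a subsequence, so $W^k\to W^\infty$. ∎

## Appendix C: Proof of Theorem 2

*Proof of (7).* Let $m_k=\|V^{k+1}-W^k\|_M^2$. Apply (10) to the pair $W^k,W^*$, and (11) to their images under $\mathcal G$. Then $e=\Lambda^{k+1}-\Lambda^k$ and $y-\bar x=s-\alpha g$, where $s=X^k-\bar X^k$. Since

$$\big(\tfrac2L-\alpha\big)\|g\|^2+\tfrac1\alpha\|s-\alpha g\|^2=\big(\tfrac1\alpha-\tfrac L2\big)\|s\|^2+\tfrac2L\big\|g-\tfrac L2s\big\|^2,$$

we obtain $m_k\le\|W^k-W^*\|_H^2-\|W^{k+1}-W^*\|_H^2$. Hence $\sum_km_k\le\|W^0-W^*\|_H^2$, which gives the first assertion.

The sequence $a_k=\|W^{k+1}-W^k\|_H^2$ is nonincreasing because $\mathcal T$ is nonexpansive. By (5), the invertible linear map $(p,q)\mapsto(p-\alpha D^{\mathsf T}q,\,q)$ sends $V^{k+1}-W^k$ to $W^{k+1}-W^k$. As $H$ and $M$ are positive definite, there is a constant $\kappa>0$ with $\kappa^{-1}m_k\le a_k\le\kappa m_k$ for all $k$. So $\{a_k\}$ is summable, and

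$$k\,m_k\le\kappa\,k\,a_k\le2\kappa\sum_{j=\lfloor k/2\rfloor}^{k}a_j\longrightarrow0 .$$

*Proof of (8).* We may assume $R(X)<\infty$. Now put $x=X^k-X$, $\bar x=\bar X^k-X$, $\lambda=\Lambda^k-\Lambda$, $e=\Lambda^{k+1}-\Lambda^k$ and $b=DX-d$. Then $Qe=D\bar x+b$, so the expansion in (11) gains one term:

$$\|W^{k+1}-W\|_H^2=\tfrac1\alpha\|\bar x\|^2+2\langle\bar x,D^{\mathsf T}\lambda\rangle+\|\lambda\|_Q^2-\|e\|_J^2+2\langle\lambda+e,b\rangle. \tag{12}$$

The proximal step gives $\frac1\alpha(x-\bar x)-\nabla F(X^k)-D^{\mathsf T}\Lambda^k\in\partial R(\bar X^k)$. Convexity and smoothness give $F(\bar X^k)-F(X)\le\langle\nabla F(X^k),\bar x\rangle+\frac L2\|x-\bar x\|^2$. Since $\alpha\le1/L$, these yield

$$\Phi(\bar X^k)-\Phi(X)+\langle\bar x,D^{\mathsf T}\Lambda^k\rangle\le\tfrac1\alpha\langle x-\bar x,\bar x\rangle+\tfrac L2\|x-\bar x\|^2\le\tfrac1{2\alpha}\big(\|x\|^2-\|\bar x\|^2\big).$$

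Combining this with (12),

$$\begin{aligned}
\mathcal L(\bar X^k,\Lambda)-\mathcal L(X,\Lambda^{k+1})
&=\Phi(\bar X^k)-\Phi(X)+\langle\bar x,D^{\mathsf T}\Lambda\rangle-\langle\lambda+e,b\rangle\\
&\le\tfrac12\big(\|W^k-W\|_H^2-\|W^{k+1}-W\|_H^2\big).
\end{aligned}$$

Averaging over $k=0,\dots,K-1$ and applying Jensen's inequality proves (8).

*Proof of (9).* Let $z=D\bar X_K-d$, let $\phi=\Phi(\bar X_K)-\Phi(X^*)$, and let $\omega$ be the right side of (9). In (8), take $X=X^*$ and $\Lambda=\rho z/\|z\|$, or $\Lambda=0$ if $z=0$. This gives $\phi+\rho\|z\|\le\omega$. The saddle-point property gives $\phi\ge-\|\Lambda^*\|\|z\|$. Hence

$$\max\{1,\|\Lambda^*\|\}\,\|z\|=(\rho-\|\Lambda^*\|)\|z\|\le\omega .$$

It follows that $\|z\|\le\omega$ and $-\omega\le\phi\le\omega$. ∎
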